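# Online Ad Procurement with Budget and Target-ROI Levers: A Second Lever Speeds Up Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertisers on autobidding platforms steer their campaigns with levers such as a budget and a target return on investment (ROI). Liang, Lu and Zhou learn such levers under long-term constraints with regret $\tilde O(T^{3/4})$, assuming that outcomes are concave in the levers. A target ROI violates this assumption. We determine the minimax regret when outcomes come instead from the standard conversion-maximizing autobidder. With the target alone it is $\tilde\Theta(T^{2/3})$. With the budget and the target together it is $\tilde\Theta(T^{3/5})$. The second lever thus strengthens the benchmark and yet lowers the regret, because each lever can be used to measure the effect of the other. One polynomial-time algorithm attains the upper bound, never violates the long-term constraints, and has guarantees for stochastic, corrupted, adversarial, periodic and ergodic inputs. We also show that a budget-constrained advertiser who sees only her spend has minimax regret $\tilde\Theta(T^{2/3})$.

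## 1 Introduction

An advertiser on an autobidding platform does not bid. She sets a few *levers* for each campaign, commonly a budget and a target ROI. The platform buys impressions for her and reports what it spent and obtained. Liang, Lu and Zhou [16] formulated the repeated choice of levers as bandit optimization with long-term constraints. They treat the platform as a black box with concave, Lipschitz outcomes and study five input models, or *worlds*. Their regret in the stochastic world is $\tilde O(T^{3/4})$. When the black box is replaced by the standard autobidder [10], three difficulties appear.

**Targets are useful, and they are not concave.** Suppose that a random fraction $\rho$ of the periods offers one conversion per dollar, the others offer almost none, and average spend is limited to $\rho$. A budget alone earns about $\rho^2$ per period. A target skips the bad periods and earns $\rho$. However, conversions jump to zero as the target crosses 1.

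**A two-dimensional search.** Without concavity, the generic method is a bandit algorithm on a grid. It gives regret $T^{2/3}$ for one lever and $T^{3/4}$ for two.

**Limited feedback in changing markets.** The advertiser commits to her levers before the market is realized, and sees only two totals afterwards.

We therefore ask: *What is the optimal regret for tuning a budget and a target ROI? And how much of it is the price of having two levers instead of one?* That price turns out to be negative. Our contributions are the following.

**1. Each lever is a probe for the other (Sections 2 and 3).** One period with a random budget yields an unbiased estimate of the spend of every lever setting. One period with a random target does the same for the conversions obtained in excess of the target.

**2. A $T^{3/5}$ algorithm for many worlds (Sections 3 and 4).** Probes are costly, so we use them only to correct a coarse estimate built from ordinary play.

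**3. Matching lower bounds (Section 5).** The exponent $3/5$ is optimal. It rises to exactly $2/3$ if either the budget lever or the conversion report is withheld. We also show that exponent $2/3$ is attainable for any number of cap-type levers, if the platform reports where the campaign stopped.

| Levers | Feedback | Minimax regret | Reference |
|---|---|---|---|
| Budget alone, or any set with a bid cap | Spend, conversions | $\tilde O(T^{1/2})$ | Known methods [3, 4] |
| Budget and target | Spend, conversions | $\tilde\Theta(T^{3/5})$ | Theorems 4.2, 5.1 |
| Target alone | Spend, conversions | $\tilde\Theta(T^{2/3})$ | Theorems 4.3, 5.1 |
| Budget and target | Spend only | $\tilde\Theta(T^{2/3})$ | Theorems 4.3, 5.1 |

*Table 1: Regret in the stochastic world, against the best use of the available levers.*

### 1.1 Related works

**Autobidding.** Our platform is the channel model of Deng et al. [10], who learn budgets only, to accuracy $O(T^{-1/3})$. They state that targets are redundant once budgets are tuned. The example above shows that this is not so in our setting. An advertiser who controls bids can maximize the Lagrangian directly, which gives regret $\tilde O(\sqrt T)$ [3, 11]. With a budget alone the Lagrangian is concave, so convex bandit methods apply [4]. To our knowledge, the minimax regret of a target-ROI lever has not been studied. The five worlds, the dual descent and the stopping rule follow [3, 16], and the primal-dual template goes back to [5, 13].

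**Bandits for pricing and auctions.** A target acts like a posted price, and our $T^{2/3}$ lower bound adapts the equal-revenue construction of Kleinberg and Leighton [14]. Expected spend is a bivariate distribution function of the levers. For objectives of that type with one-bit feedback, Castiglioni, Lunghi and Marchesi obtain $\tilde O(T^{3/4})$ in any dimension [6] and $\tilde O(T^{7/10})$ in two [7]. Sharing observations among actions, as in [1, 12] and in uniform-price auctions [18], leads to $T^{2/3}$ here. The probes are what take us below that rate. The exponent $3/5$ also occurs in pricing with twice-differentiable demand [19], whereas our outcomes are discontinuous.

We use exponential weights [2] over periodic schedules [17], and implicit exploration [15]. Estimating coarse values and fine differences separately is related to chaining [9]. Lower bounds that combine a hidden good action with costly informative ones appear in [8].

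**Notation.** We write $z_+=\max(z,0)$, $L=\ln(1+T)$ and $\langle\mu,\varphi\rangle=\sum_x\mu(x)\varphi(x)$. A function evaluated at a distribution means its average. The notation $O(\cdot)$ hides absolute constants, and tildes also hide logarithms. We assume $T\ge32$.

## 2 Budget and target levers in many worlds

### 2.1 The platform and the advertiser

A *market* is a concave nondecreasing function $V:[0,1]\to[0,1]$ with $V(s)\le s$. The value $V(s)$ is the largest number of conversions that spend $s$ can buy. Units are chosen so that the largest budget and the best possible return are 1. As in [10, Assumption 4.1], there is enough inventory to absorb any budget.

A lever setting is $x=(B,r)\in\mathcal X=[0,1]\times[0,\infty)$, with budget $B$ and target $r$. The platform maximizes conversions subject to both, breaking ties toward higher spend. Its spend and conversions are
$$c(x)=\max\{s\in[0,B]:V(s)\ge rs\},\qquad f(x)=V(c(x)).$$

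In period $t$ the advertiser chooses $x_t$, meets a market $V_t$ with law $\mathcal P_t$, and observes only $f_t(x_t)$ and $c_t(x_t)$. The markets are independent of her randomization and do not react to her decisions. She must satisfy $K\ge1$ long-term constraints
$$\sum_{t\le T}g_{k,t}(x_t)\ge0,\qquad g_{k,t}=\rho_k+v_kf_t-w_kc_t .$$
The coefficients are known, with $v_k,w_k\in[0,1]$, and are scaled so that $|g_{k,t}|\le1$ in every market. Long-term budget and ROI constraints have this form.

**Assumption 2.1 (Safe action, as in [16]).** There are a known $x^{\rm safe}\in\mathcal X$ and a known $\beta\in(0,1]$ with $g_{k,t}(x^{\rm safe})\ge\beta$ for all $k,t$.

### 2.2 Five input models

**Stochastic.** The markets are independent with a common law $\mathcal P$.

**$\delta$-corrupted.** They are independent, and $\mathcal P_t=\mathcal P$ in all but $\delta$ periods.

**Adversarial.** Their joint law is arbitrary. We put $\xi=1+\bar G/\beta$, where $\bar G\ge0$ satisfies $g_{k,t}\ge-\bar G$ throughout.

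**Periodic.** They are independent, and $\mathcal P_{t+q}=\mathcal P_t$ for some $q$ dividing $T$.

**Ergodic.** For some $\kappa\ge1$ and every $t\ge\kappa$, the law of $V_t$ given $V_1,\dots,V_{t-\kappa}$ is within total variation $1/T$ of a fixed $\mathcal P$.

### 2.3 Regret

The benchmark chooses a distribution $\pi_t$ on the available lever settings for each period:
$$\mathrm{OPT}=\sup\Big\{\sum_t\mathbb E f_t(\pi_t):\ \sum_t\mathbb E g_{k,t}(\pi_t)\ge0\text{ for all }k\Big\}.$$
The regret is $\mathcal R_T=\mathrm{OPT}-\sum_t\mathbb Ef_t(x_t)$. This is the dynamic benchmark of [16], strengthened by allowing randomization.

## 3 A primal-dual framework with lever probes

For a market $V$, let $p(s)=V(s)/s$ be the average return at spend $s>0$, and let $\sigma(r)=c(1,r)$. For $B>0$, define the *excess return* $h(B,r)=(p(B)-r)_+$. The algorithm rests on the following lemma.

**Lemma 3.1 (Structure of outcomes).** Let $B>0$.

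(i) We have $c(B,r)=\min(B,\sigma(r))$ and $f=rc+Bh$. In particular, $h$ is observed at the setting played.

(ii) If $B'\ge B$, then $c(B,r)=\min(B,c(B',r))$. If $r'\le r$, then $h(B,r)=(h(B,r')-r+r')_+$.

(iii) Let $U$ be uniform on $(0,1]$. The *budget probe* $(U,0)$ reveals $p(U)$, and the spend of the *target probe* $(1,U)$ is $\sigma(U)$. The functions
$$\tilde c(B,r)=\mathbb 1\{U\le B\}\,\mathbb 1\{r\le p(U)\},\qquad \tilde h(B,r)=\mathbb 1\{U\ge r\}\,\mathbb 1\{B\le\sigma(U)\}$$
satisfy $\mathbb E_U\tilde c=c$ and $\mathbb E_U\tilde h=h$.

Set $n=T$, $m=\lceil T^{1/5}\rceil$, $\gamma=T^{-2/5}$ and $\eta=T^{-3/5}$. The algorithm has four components.

**1. Dual descent to price spend.** We keep a vector $\lambda_t$ in $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1/\beta\}$. Let
$$\alpha_t=\frac\beta2(1+\lambda_t^\top v),\qquad \theta_t=\frac{\lambda_t^\top w}{1+\lambda_t^\top v},\qquad u_t=\alpha_t(f_t-\theta_tc_t).$$
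The Lagrangian $\mathcal L_t=f_t+\lambda_t^\top g_t$ equals $2u_t/\beta$ plus a constant. Since $\alpha_t\le1$ and $\alpha_t\theta_t\le1$, we have $|u_t|\le1$.

**2. Experts that never aim below the price.** Let $\mathcal G=\{\frac1n,\dots,1\}\times\{0,\dots,\frac{n-1}n\}$. An *expert* is a list of $q\le T$ points of $\mathcal G$, repeated cyclically, and has initial weight $(2|\mathcal G|)^{-q}$. When its current point is $(B,r)$, it recommends $(B,\max(r,\theta_t))$.

Let $\mu_t$ be the law of the recommendation under the normalized weights. On the support of $\mu_t$, Lemma 3.1(i) splits the loss $\ell_t=2-u_t$ as
$$\ell_t(x)=\big(1-a(x)c_t(x)\big)+\big(1-b(x)h_t(x)\big).$$
Here $x=(B_x,r_x)$, and the coefficients $a(x)=\alpha_t(r_x-\theta_t)$ and $b(x)=\alpha_tB_x$ are known and lie in $[0,1]$.

**3. Coarse estimates from ordinary play.** Split the targets occurring in $\mu_t$ into at most $2m$ intervals, called *bands*, each of which is a single value or has $\mu_t$-mass at most $1/m$. To do so, make a band of each $j/m$-quantile, $1\le j<m$, and of each gap that these leave. Split the budgets likewise. Within the support of $\mu_t$, define
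$$N_1(x)=\{y:r_y\text{ is in the band of }r_x,\ B_y\ge B_x\},$$
$$N_2(x)=\{y:B_y\text{ is in the band of }B_x,\ r_y\le r_x\}.$$
With probability $1-2\gamma$ we play $y\sim\mu_t$ and set
$$\hat\ell_t(x)=\frac1{1-2\gamma}\left[\frac{\big(1-a(x)c_t(B_x,r_y)\big)\mathbb 1\{y\in N_1(x)\}}{\mu_t(N_1(x))+1/T}+\frac{\big(1-b(x)h_t(B_y,r_x)\big)\mathbb 1\{y\in N_2(x)\}}{\mu_t(N_2(x))+1/T}\right].\tag{1}$$
This is computable by Lemma 3.1(ii). It is biased, because each term borrows one coordinate from $y$.

**4. Fine corrections from probes.** For a function $\varphi$ of the levers, let
$$A_1\varphi(x)=\mathbb E_{y\sim\mu_t}[\varphi(B_x,r_y)\mid y\in N_1(x)],\qquad A_2\varphi(x)=\mathbb E_{y\sim\mu_t}[\varphi(B_y,r_x)\mid y\in N_2(x)].$$
We play the budget probe and the target probe with probability $\gamma$ each, and set, respectively,
$$\hat\ell_t=\frac a\gamma\,(A_1\tilde c-\tilde c)\qquad\text{or}\qquad\hat\ell_t=\frac b\gamma\,(A_2\tilde h-\tilde h).\tag{2}$$

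> **Algorithm 1.** Start with $\lambda_1=0$. For $t=1,\dots,T$:
> 1. If $\sum_{s<t}g_{k,s}(x_s)-1+\beta(T-t)<0$ for some $k$, play $x^{\rm safe}$ in this and all later periods.
> 2. Otherwise compute $\mu_t$, play as in components 3 and 4, and form $\hat\ell_t$.
> 3. Multiply each expert's weight by $\exp(-\eta\hat\ell_t(x))$, where $x$ is its recommendation.
> 4. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t-g_t(x_t)/(\beta\sqrt{KT})$ onto $\Lambda$.

For each $q$, the weights factor over the $q$ positions of the list. The running time is therefore polynomial in $T$ and $K$.

**A variant that needs neither budget probes nor conversions.** Take $n=\lceil T^{1/3}\rceil$, $\gamma=T^{-1/3}$ and $\eta=T^{-2/3}$, and let every target be its own band. Play $y\sim\mu_t$ with probability $1-\gamma$ and the target probe otherwise. Set, respectively,
$$\hat\ell_t(x)=\frac{\big(1-a(x)c_t(x)\big)\mathbb 1\{y\in N_1(x)\}}{(1-\gamma)\big(\mu_t(N_1(x))+1/T\big)}\qquad\text{or}\qquad\hat\ell_t(x)=\frac{1-b(x)\tilde h(x)}\gamma.\tag{3}$$
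If there is no budget lever, keep only the grid points with $B=1$.

## 4 Performance analysis

**Lemma 4.1 (Constraint satisfaction).** Algorithm 1 and its variant satisfy all long-term constraints on every realization.

**Theorem 4.2 (Regret with both levers).** Let $R=(T^{3/5}\log T+\sqrt{KT})/\beta$. Without knowing the world or its parameters, Algorithm 1 guarantees:

- **Stochastic:** $\mathcal R_T\le O(R)$.
- **$\delta$-corrupted:** $\mathcal R_T\le O(R+\delta/\beta)$.
- **Adversarial:** $\mathcal R_T\le(1-1/\xi)\,\mathrm{OPT}+O(R)$.
- **Periodic:** $\mathcal R_T\le O(qR)$.
- **Ergodic:** $\mathcal R_T\le O(R+\kappa\sqrt{KT}/\beta)$.

**Theorem 4.3 (Regret with less control or less feedback).** The variant satisfies the same five bounds, with $T^{2/3}$ in place of $T^{3/5}$, in each of the following cases.

(a) Only the target is available, so that $\mathcal X=\{1\}\times[0,\infty)$.

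(b) Only spend is observed, and the constraints involve only spend ($v=0$).

We bound the dual and primal losses separately. Full proofs are in Appendix A. Let $\tau$ be the number of periods played before step 1 triggers, with $\tau=T$ if it never does. For the analysis, set $\lambda_t=0$ for $t>\tau$, and let $D=\sqrt{KT}/\beta$.

**Bounding the dual and stopping losses.**

**Lemma 4.4.** On every realization,
$$\sum_{t\le\tau}\lambda_t^\top g_t(x_t)\le3D-(T-\tau)\qquad\text{and}\qquad\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|_1\le2D.$$

**Bounding the primal loss.** Although outcomes are discontinuous, raising targets to the price makes a grid sufficient.

**Lemma 4.5 (Rounding).** For $x=(B,r)$, let $B'=\max(1,\lceil nB\rceil)/n$ and $r'=\min(n-1,\lfloor nr\rfloor)/n$. For every market and every $\theta\ge0$,
$$(f-\theta c)\big(B',\max(r',\theta)\big)\ge(f-\theta c)(x)-2/n.$$

**Lemma 4.6 (Exponential weights).** Let $\ell_t$ equal $-u_t$ up to an additive constant. Suppose that, conditionally on the past and on all markets,

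- (E1) $\eta\hat\ell_t\ge-1$ and $\mathbb E\hat\ell_t\le\ell_t$ on the support of $\mu_t$;
- (E2) $\mathbb E[\ell_t(x_t)-\langle\mu_t,\hat\ell_t\rangle]\le\zeta$;
- (E3) $\mathbb E\langle\mu_t,\hat\ell_t^2\rangle\le M$.

Then every $q$-periodic sequence $y_1,\dots,y_T$ in $\mathcal X$ satisfies
$$\mathbb E\sum_{t\le\tau}\big(u_t(y_t)-u_t(x_t)\big)\le P_q:=\frac{q\ln(2|\mathcal G|)}\eta+T\Big(\eta M+\zeta+\frac2n\Big).$$

**Lemma 4.7 (The estimators).** Estimator (1)–(2) satisfies (E1)–(E3) with
$$\zeta=4\gamma+\frac{4mL}T,\qquad M=16mL+\frac2{\gamma m}.$$
Estimator (3) satisfies them with $\zeta=2\gamma+nL/T$ and $M=2nL+1/\gamma$.

*Proof sketch.* As a function of the target, $\tilde c$ has a single jump. The correction $A_1\tilde c-\tilde c$ therefore vanishes outside one band, of mass at most $1/m$, and the same holds for $\tilde h$. So the probes contribute $1/(\gamma m)$ to $M$, in place of the usual $1/\gamma$. The regret is then about $\sqrt{T(m+1/(\gamma m))}+\gamma T$, whose minimum has order $T^{3/5}$.

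## 5 Additional discussions

**Lower bounds.** Both exponents are optimal already in the simplest world.

**Theorem 5.1.** Let $T\ge2^{20}$. Consider the stochastic world with the single constraint $\sum_tc_t(x_t)\le7T/12$. For every algorithm that satisfies this constraint in expectation, there is a law $\mathcal P$ on which:

(i) $\mathcal R_T\ge T^{3/5}/5120$, if the algorithm has both levers and observes both totals;

(ii) $\mathcal R_T\ge T^{2/3}/5120$, if it has only the target or observes only spend.

The proof hides a gain of order $\varepsilon$ at one of $m$ targets. Finding it by ordinary play costs regret of order $m/\varepsilon$. Finding it with small budgets costs order $1/(m\varepsilon^2)$. Both equal $\varepsilon T$ when $m=T^{1/5}$ and $\varepsilon=T^{-2/5}$. The proof of (ii) also covers a platform that forbids budgets below $1/4$, so a minimum budget can by itself raise the exponent.

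**Any number of levers.** Many levers cap a metric that can only grow as the platform buys more, such as spend, average cost per conversion or the highest price paid. Suppose there are $d$ such levers with $n\ge2$ settings each, so that $\mathcal X=\{1,\dots,n\}^d$.

A market is now a path $z_0=(1,\dots,1),z_1,\dots,z_N=(n,\dots,n)$ of metric readings, in which each step raises one coordinate by one. It carries cumulative conversions $V_j$ and spend $C_j$, both nondecreasing in $j$ and in $[0,1]$. The setting $x$ stops at $J(x)=\max\{j:z_j\le x\}$ and yields $f(x)=V_{J(x)}$ and $c(x)=C_{J(x)}$.

**Proposition 5.2.** Suppose the platform reports the two totals, the final readings $z_J$, and the lever that blocked the next step. Then the five bounds of Theorem 4.2 are attainable with
$$R=\big(d(\ln n)^{1/3}T^{2/3}+\sqrt{KT}\big)/\beta.$$

The instances of Theorem 5.1(ii) use a finite menu of targets, so this exponent is optimal already for $d=1$.

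**Limitations.** Theorem 4.2 needs the reported conversions to be the ones on which the platform enforces the target, as in [10]. Theorem 4.3(b) does not use the report at all. We do not claim optimal dependence on $q$, $\kappa$, $\beta$, $d$ or logarithmic factors.

## References

1. N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
3. S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.
4. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
5. M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: the best of both worlds. *ICML*, 2022.
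6. M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
7. M. Castiglioni, A. Lunghi, A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.
8. N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. Repeated bilateral trade against a smoothed adversary. *COLT*, 2023.
9. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
10. Y. Deng, N. Golrezaei, P. Jaillet, J. C. N. Liang, V. Mirrokni. Multi-channel autobidding with budget and ROI constraints. arXiv:2302.01523, 2023.
11. Z. Feng, S. Padmanabhan, D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. *WWW*, 2023.
12. Z. Feng, C. Podimata, V. Syrgkanis. Learning to bid without knowing your value. *EC*, 2018.
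13. N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *J. ACM*, 2022.
14. R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
15. T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
16. J. C. N. Liang, H. Lu, B. Zhou. Online ad procurement in non-stationary autobidding worlds. arXiv:2307.05698, 2023.
17. S. Oh, A. M. Appavoo, S. Gilbert. Periodic bandits and wireless network selection. arXiv:1904.12355, 2019.
18. M. Potfer, D. Baudry, H. Richard, V. Perchet, C. Wan. Improved learning rates in multi-unit uniform price auctions. *NeurIPS*, 2024.
19. Y. Wang, B. Chen, D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

# Appendices

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.1

A market is continuous and has $V(0)=0$. By concavity $p$ is nonincreasing, so for $s\in(0,1]$,
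$$s\le\sigma(r)\iff r\le p(s).\tag{4}$$
This gives $c=\min(B,\sigma(r))$. If $B\le\sigma(r)$, then $f=Bp(B)=rB+Bh$. Otherwise $h=0$ and $\sigma(r)<1$, so continuity gives $f=V(\sigma(r))=r\sigma(r)$. This proves (i). Part (ii) follows from the formulas for $c$ and $h$.

For (iii), the budget probe spends $U$ and returns $V(U)$. By (4), $\tilde c=1$ exactly when $U\le\min(B,\sigma(r))$, and $\tilde h=1$ exactly when $r\le U\le p(B)$. Since $p\le1$, these events have probabilities $c$ and $h$. ∎

### A.2 Proofs of Lemmas 4.1 and 4.4

Let $S_k=\sum_{t\le\tau}g_{k,t}(x_t)$. If $\tau\ge1$, step 1 did not trigger in period $\tau$. Since $g_{k,\tau}\ge-1$, this gives $S_k+\beta(T-\tau)\ge0$, which also holds when $\tau=0$. Each later period adds at least $\beta$, which proves Lemma 4.1.

The standard bound for projected gradient descent with step $\eta_0=1/(\beta\sqrt{KT})$ gives, for all $\lambda\in\Lambda$,
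$$\sum_{t\le\tau}(\lambda_t-\lambda)^\top g_t(x_t)\le\frac{\|\lambda\|_2^2}{2\eta_0}+\frac{\eta_0KT}2\le D.$$
If $\tau=T$, take $\lambda=0$. Otherwise some $k$ has $S_k<1-\beta(T-\tau-1)$, so $S_k/\beta\le2D-(T-\tau)$. Take $\lambda$ to be $1/\beta$ times the $k$th unit vector.

Each update moves $\lambda_t$ by at most $K\eta_0=D/T$ in $\ell_1$ norm. The reset to zero moves it by at most $1/\beta\le D$. ∎

### A.3 Proof of Lemma 4.5

Let $\psi=f-\theta c$. By Lemma 3.1,
$$\psi(B,r)=(r-\theta)\,c(B,r)+(V(B)-rB)_+.\tag{5}$$
In particular $\psi\ge0$ whenever $r\ge\theta$. If $r>1$ or $\theta>1$, then $\psi(x)\le0$ and the claim follows. So assume $r,\theta\le1$.

Put $\bar r=\max(r,\theta)$. We first show that $\psi(B,\bar r)\ge\psi(B,r)$, for which we may assume $r<\theta$. If $B\le\sigma(\theta)$, both settings spend $B$. Otherwise $\sigma(\theta)<1$, and $(B,r)$ spends some $s\ge\sigma(\theta)$. Then $\psi(B,r)=V(s)-\theta s\le0\le\psi(B,\theta)$.

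Next put $\bar r'=\max(r',\theta)$. It lies in $[\bar r-1/n,\bar r]$ and is at least $\theta$. We have $c(B',\bar r')\ge c(B,\bar r)$, so passing from $(B,\bar r)$ to $(B',\bar r')$ lowers the first term of (5) by at most $1/n$. The same holds for the second term, because $V(B')\ge V(B)$ and $\bar r'B'\le\bar rB+1/n$. ∎

### A.4 Proof of Lemma 4.6

Round $y_1,\dots,y_q$ as in Lemma 4.5. The resulting expert has recommendations $e_t$ with $u_t(e_t)\ge u_t(y_t)-2/n$.

Let $W_t$ be the total weight, so that $W_1\le1$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$,
$$\ln(W_{t+1}/W_t)\le-\eta\langle\mu_t,\hat\ell_t\rangle+\eta^2\langle\mu_t,\hat\ell_t^2\rangle.$$
Bounding $W_{\tau+1}$ below by the weight of our expert gives
$$\sum_{t\le\tau}\big(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(e_t)\big)\le\frac{q\ln(2|\mathcal G|)}\eta+\eta\sum_{t\le\tau}\langle\mu_t,\hat\ell_t^2\rangle.$$
The event $\{t\le\tau\}$ and the point $e_t$ are determined before period $t$, and $e_t$ lies in the support of $\mu_t$. Take expectations and apply (E1)–(E3). ∎

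### A.5 Proof of Lemma 4.7

We drop the index $t$. List the points of one target band in order of decreasing budget. Then $\mu(N_1(x))$ is at least the total mass of $x$ and its predecessors. The sum of $\mu(x)/(\mu(N_1(x))+1/T)$ over the band is therefore at most $\int_0^1ds/(s+1/T)=L$. The same argument applies to $N_2$, listing each budget band by increasing target. Hence
$$\sum_x\frac{\mu(x)}{\mu(N_i(x))+1/T}\le2mL\qquad(i=1,2).\tag{6}$$

**Property (E1).** Estimate (1) is nonnegative. Estimate (2) is at least $-1/\gamma\ge-1/\eta$. Put $\epsilon_i(x)=(1/T)/(\mu(N_i(x))+1/T)$. Ordinary play contributes
$$(1-\epsilon_1)(1-aA_1c)+(1-\epsilon_2)(1-bA_2h)$$
to $\mathbb E\hat\ell$. By Lemma 3.1(iii) and linearity, the probes contribute $a(A_1c-c)+b(A_2h-h)$. Adding the two,
$$\mathbb E\hat\ell=\ell-\epsilon_1(1-aA_1c)-\epsilon_2(1-bA_2h)\in[\ell-\epsilon_1-\epsilon_2,\ \ell].\tag{7}$$

**Property (E2).** Since $|u|\le1$ everywhere, $\mathbb E\ell(x_t)\le\langle\mu,\ell\rangle+4\gamma$. By (6) and (7), $\langle\mu,\ell-\mathbb E\hat\ell\rangle\le4mL/T$.

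**Property (E3).** We have $\gamma\le1/4$, and the numerators in (1) lie in $[0,1]$. So ordinary play contributes at most
$$\frac2{1-2\gamma}\sum_{i=1,2}\sum_x\frac{\mu(x)\,\mu(N_i(x))}{(\mu(N_i(x))+1/T)^2}\le16mL.$$

Now fix the outcome of a budget probe. If $A_1\tilde c(x)\ne\tilde c(x)$, the band of $r_x$ contains one target at most $p(U)$ and another above $p(U)$. At most one band has this property. It is not a single value, so its mass is at most $1/m$. Thus $\langle\mu,\hat\ell^2\rangle\le1/(\gamma^2m)$. The target probe is symmetric, with budget bands and the threshold $\sigma(U)$. Each probe has probability $\gamma$, so together they contribute at most $2/(\gamma m)$.

**Estimator (3).** It is nonnegative and has mean $\ell-\epsilon_1(1-ac)$. There are at most $n$ target bands, so (6) holds for $i=1$ with $nL$ on the right. The computations above give $\zeta=2\gamma+nL/T$. Ordinary play contributes at most $2nL$ to $M$, and the probe at most $1/\gamma$. By Lemma 3.1(ii)–(iii), the estimator depends on the feedback only through the spend. ∎

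### A.6 Proofs of Theorems 4.2 and 4.3

We have $\ln(2|\mathcal G|)\le3L$. Lemmas 4.6 and 4.7 therefore give $P_q=O(qT^{3/5}L)$ for Algorithm 1 and $P_q=O(qT^{2/3}L)$ for the variant. By Lemma 4.4,
$$\sum_{t\le T}f_t(x_t)\ge\sum_{t\le\tau}\mathcal L_t(x_t)+(T-\tau)-3D.$$
For $t>\tau$ we have $\mathcal L_t=f_t\le1$. Apply Lemma 4.6 and average over the comparator. For every $q$-periodic sequence of distributions $\bar\pi_t$, this gives
$$\sum_t\mathbb Ef_t(x_t)\ge\sum_{t\le T}\mathbb E\big[f_t(\bar\pi_t)+\lambda_t^\top g_t(\bar\pi_t)\big]-\frac{2P_q}\beta-3D.\tag{8}$$
Fix a feasible sequence $\pi_1,\dots,\pi_T$ for the benchmark, with value $\mathrm{Val}$. We choose $\bar\pi$ separately in each world.

**Stochastic, corrupted and ergodic.** Set $\kappa=1$ in the first two worlds. Let $\delta_t$ bound the total variation between $\mathcal P$ and the law of $V_t$ given $V_1,\dots,V_{t-\kappa}$. We may take $\bar\delta=\sum_t\delta_t$ to be at most $0$, $\delta$ and $\kappa$ in the three worlds.

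Let $F$ and $G$ be the means of $f$ and $g$ under $\mathcal P$, and let $\bar\pi=\frac1T\sum_t\pi_t$. Then $TF(\bar\pi)\ge\mathrm{Val}-\bar\delta$ and $TG_k(\bar\pi)\ge-2\bar\delta$. In particular $\sum_t\mathbb Ef_t(\bar\pi)\ge\mathrm{Val}-2\bar\delta$.

Put $\lambda_t'=\lambda_{\max(1,t-\kappa+1)}$. It depends only on $V_1,\dots,V_{t-\kappa}$ and the algorithm's coins, so
$$\mathbb E\,\lambda_t'^\top g_t(\bar\pi)\ge-\frac{2\bar\delta}{\beta T}-\frac{2\delta_t}\beta.$$
Lemma 4.4 gives $\sum_t\|\lambda_t-\lambda_t'\|_1\le2(\kappa-1)D$. The sum on the right of (8) is thus at least $\mathrm{Val}-6\bar\delta/\beta-2(\kappa-1)D$.

**Periodic.** Let $\bar\pi_t$ be the average of the $\pi_s$ with $s\equiv t\pmod q$. This sequence has value $\mathrm{Val}$, and the vectors $G_t=\mathbb Eg_t(\bar\pi_t)$ have a nonnegative sum over each cycle. By independence, $\mathbb E\lambda_t^\top g_t(\bar\pi_t)=\mathbb E\lambda_t^\top G_t$. Replacing each $\lambda_t$ by its value at the start of the cycle makes $\sum_t\lambda_t^\top G_t$ nonnegative, and changes it by at most $2qD$. The sum on the right of (8) is thus at least $\mathrm{Val}-2qD$.

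**Adversarial.** Let $\bar\pi$ put mass $1/\xi$ on $(1,0)$ and the rest on $x^{\rm safe}$. Then $g_{k,t}(\bar\pi)\ge-\bar G/\xi+\beta(1-1/\xi)=0$. The setting $(1,0)$ maximizes $f_t$ in every market, so the sum on the right of (8) is at least $\mathrm{Val}/\xi$.

Taking the supremum over feasible sequences proves both theorems. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

**The instances.** Fix an integer $m\ge16$, and put $\Delta=1/(6m+3)$. Let $0<\varepsilon\le\Delta/2$. For $j=0,\dots,2m+1$, let $Q_j=1-j\Delta$, and define $r_j$ by
$$\Big(1-\frac1{4r_j}\Big)Q_j=\frac12.$$
Then $\frac12=r_0<\dots<r_{2m+1}=1$ and $Q_{2m+1}=\frac23$.

Each period is *good* or *hard*, with equal probability. A good period has $V(s)=s$. A hard period has $V(s)=\min(\Theta s,\frac18)$, where $\Theta$ takes values among the $r_j$.

Under the reference law $\mathcal P^0$, we set $\Pr(\Theta\ge r_j)=Q_j$. For $k=m+1,\dots,2m$, the law $\mathcal P^k$ moves mass $\varepsilon$ of $\Theta$ from $r_{k-1}$ to $r_k$. This raises $\Pr(\Theta\ge r)$ by $\varepsilon$ on $I_k=(r_{k-1},r_k]$ and leaves it unchanged elsewhere. Any target above 1 is a safe action.

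**Regret in terms of counts.** Let $\Phi_k(x)=\mathbb E_k[f(x)-c(x)/4]$. A good period contributes at most $3B/4$, with equality if $r\le1$. A hard period spends $\min(B,\frac1{8r})\mathbb 1\{\Theta\ge r\}$. If $B\ge\frac14$, its conversions are $\frac18\mathbb 1\{\Theta\ge r\}$. Its mean contribution is therefore:

- $\frac18(1-\frac1{4r})\Pr(\Theta\ge r)$, if $B\ge\frac14$ and $r\ge\frac12$;
- at most $\frac1{16}$, if $B\ge\frac14$ and $r<\frac12$;
- at most $\frac18$, if $B<\frac14$.

With $\Phi^*=\frac12(\frac34+\frac1{16})$, it follows that
$$\Phi_k(B,r)\le\Phi^*+\frac\varepsilon{16}\mathbb 1\{r\in I_k\}-\frac14\mathbb 1\{B<\tfrac14\}.\tag{9}$$
Moreover $\Phi_k(1,\frac12)=\Phi_k(1,1)=\Phi^*$ and $\Phi_k(1,r_k)\ge\Phi^*+\varepsilon/32$.

The settings $(1,\frac12)$ and $(1,1)$ have mean spends $\frac{15}{24}$ and $\frac{13}{24}$, and that of $(1,r_k)$ lies between them. So some mixture of the three, with weight $\frac12$ on $(1,r_k)$, spends exactly $\frac7{12}$. Hence
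$$\mathrm{OPT}\ge T\Big(\Phi^*+\frac\varepsilon{64}+\frac7{48}\Big).$$
An algorithm that is feasible in expectation earns at most $\sum_t\mathbb E_k\Phi_k(x_t)+7T/48$.

Let $Z_k$ count the periods with $r\in I_k$, and let $Z_0$ count those with $B<\frac14$. By (9), the regret under $\mathcal P^k$ is at least
$$\mathbb E_k\Big[\frac{\varepsilon T}{64}-\frac{\varepsilon Z_k}{16}+\frac{Z_0}4\Big].$$

Modify the algorithm so that it plays $(1,\frac12)$ forever once $Z_0$ reaches $z=\lceil\varepsilon T/4\rceil$. Let $Z_k'$ be the counts of the modified algorithm, which need not be feasible. If $Z_0\ge z$, the bracket is at least $\varepsilon T/64$. Otherwise $Z_k=Z_k'$. So the original algorithm satisfies, under $\mathcal P^k$,
$$\mathcal R_T\ge\frac{\varepsilon T}{64}-\frac\varepsilon{16}\mathbb E_kZ_k'.\tag{10}$$

**Information.** Suppose that $B\ge\frac14$, or that only spend is observed. Then the feedback is a function of the period's type and, in a hard period, of $\mathbb 1\{\Theta\ge r\}$. Its law is the same under $\mathcal P^0$ and $\mathcal P^k$ unless $r\in I_k$. In that case, since $Q_k+\varepsilon\in[\frac23,\frac56]$, the Kullback–Leibler divergence is at most
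$$\frac12\cdot\frac{\varepsilon^2}{(Q_k+\varepsilon)(1-Q_k-\varepsilon)}\le4\varepsilon^2.$$
In any other period, the divergence is at most that of the whole market:
$$\mathrm{KL}(\mathcal P^0\|\mathcal P^k)=-\frac\Delta2\ln\Big(1-\frac{\varepsilon^2}{\Delta^2}\Big)\le\frac{\varepsilon^2}\Delta\le9m\varepsilon^2.$$

By the chain rule, the divergence between the histories of the modified algorithm is at most $4\varepsilon^2\mathbb E_0Z_k'+\chi$. Here $\chi=9m\varepsilon^2z$ in case (i), and $\chi=0$ in case (ii). Since $\sum_kZ_k'\le T$, Pinsker's and Jensen's inequalities give
$$\frac1m\sum_k\mathbb E_kZ_k'\le\frac Tm+T\sqrt{\frac{2\varepsilon^2T}m+\frac\chi2}.\tag{11}$$

**Parameters.** In case (i), take $m=\lceil T^{1/5}\rceil$ and $\varepsilon=T^{-2/5}/40$. Then $z\le\varepsilon T$, so $\chi\le18/40^3$. In case (ii), take $m=\lceil T^{1/3}\rceil$ and $\varepsilon=T^{-1/3}/40$.

In both cases $m\ge16$, $\varepsilon\le1/(18m)\le\Delta/2$ and $2\varepsilon^2T/m\le1/800$. The square root in (11) is then below $1/16$, so some $k$ has $\mathbb E_kZ_k'\le T/8$. By (10), the regret under $\mathcal P^k$ is at least $\varepsilon T/128$. ∎

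*Remark.* The tie-breaking rule is not the source of the difficulty. Replace each $V$ by the strictly increasing market $(V(s)+s)/2$. A target $r$ then acts as $(2r-1)_+$ did before, and the new $f-\frac58c$ is half the old $f-\frac14c$. The proof goes through with both bounds halved.

### B.2 Proof of Proposition 5.2

We may assume $T\ge\ln n$, since otherwise $R\ge T$. Run Algorithm 1 with $\mathcal G=\mathcal X$, letting each expert recommend its own point. The rounding term $2/n$ then drops out of Lemma 4.6. Use the loss $\ell=\alpha(1-f)+\alpha\theta c$, and take $m=\lceil(T/\ln n)^{1/3}\rceil$ and $\eta=(\ln n/T)^{2/3}$.

Form bands in each of the $d$ coordinates as in Section 3. Let $x^+$ and $x^-$ round every coordinate of $x$ to the top and the bottom of its band. Draw $X\sim\mu$, and play $X^+$ or $X^-$ with equal probability. Call the played setting $y$ and its law $\nu$.

The report identifies the class $\mathcal C=\{x:J(x)=J(y)\}$. Indeed, if lever $i$ blocked the next step, then $\mathcal C=\{x\ge z_J:x_i=y_i\}$, and if $J=N$, then $\mathcal C=\{z_N\}$. Set
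$$\hat\ell(x)=\frac{\alpha(1-f(y))\,\mathbb 1\{x^+\in\mathcal C\}+\alpha\theta\,c(y)\,\mathbb 1\{x^-\in\mathcal C\}}{\nu(\mathcal C)}\ \ge0.$$

**(E1).** The measure $\mu$ has full support, and $f$ and $c$ are monotone. So
$$\mathbb E\hat\ell(x)=\alpha(1-f(x^+))+\alpha\theta c(x^-)\le\ell(x).$$

**(E2).** Fix a vertex $z$ of the path. Suppose $z\le X^+$ but $z\not\le X^-$. Then for some $i$, the coordinate $X_i$ lies in the band of $z_i$, and that band is not a single value. This has probability at most $d/m$.

Both $f$ and $c$ are nonnegative combinations of the indicators $\mathbb 1\{z_j\le x\}$, with total weight at most 1. Hence $\mathbb E[f(X^+)-f(X^-)]\le d/m$, and likewise for $c$. The left side of (E2) is at most the average of these two differences, so we may take $\zeta=d/m$.

**(E3).** We have
$$\langle\mu,\hat\ell^2\rangle\le\frac{2\big(\mu\{x:x^+\in\mathcal C\}+\mu\{x:x^-\in\mathcal C\}\big)}{\nu(\mathcal C)^2}=\frac4{\nu(\mathcal C)}.$$
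The expectation of the right side is four times the number of classes with positive $\nu$-mass. The path leaves each level of each coordinate at most once, so a class other than $\{z_N\}$ is determined by the pair $(i,y_i)$. Since $y_i$ is an endpoint of a band, there are at most $4dm+1$ classes. We may take $M=20dm$.

Lemma 4.6 now gives $P_q=O(qd(\ln n)^{1/3}T^{2/3})$. Section A.6 applies unchanged, with $(n,\dots,n)$ in the role of $(1,0)$. ∎
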